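# Optimal Best-of-Both-Worlds Algorithms for Multi-Armed Bandits beyond Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-based algorithms achieve $\tilde O(\sqrt T)$ regret in stochastic bandits whose noise is symmetric and may have no mean. They rely on sampling the same loss repeatedly, and they leave open what is possible when losses change adversarially. We settle this question for noise with tail exponent $\alpha\in[0,2)$.

For symmetric noise, the minimax regret is $\Theta(K^{\frac{\alpha}{2+\alpha}}T^{\frac{2}{2+\alpha}})$, so the $\sqrt T$ rate is lost. For i.i.d. noise with an unknown and possibly asymmetric law, it is $\Theta(\sqrt{KT}\log^{1-\alpha/2}(eT/K))$. In particular, given only a bound on one quantile, *every* i.i.d. noise costs at most one logarithmic factor. The best earlier adversarial guarantee was of order $T^{1/p}$ and required a finite moment of order $p>1$.

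Our algorithms, `ScoreINF` and `CalINF`, simultaneously attain optimal logarithmic regret in stochastically constrained environments. They build on the action-dependent threshold of Huang, Dai and Huang (2022). The same design determines, up to absolute constants, the minimax regret of every dominated convex model of bandit feedback.

## 1 Introduction

We study multi-armed bandits (MAB) in which losses are seen only through very heavy noise. In each of $T$ rounds, an agent pulls one of $K$ arms, suffers its loss $\ell$, and observes $\ell+Z$. The tail $\Pr\{|Z|>x\}$ is only known to decay like $x^{-\alpha}$. For $\alpha\le1$, which includes Cauchy noise, the observation need not have a mean. For $\alpha=0$, no decay rate is assumed.

The standard theory assumes a finite $p$-th moment with $p\in(1,2]$. The optimal regret is then $K^{1-1/p}T^{1/p}$, in stochastic environments (Bubeck et al., 2013) and in adversarial ones (Huang et al., 2022). This bound becomes linear as $p\to1$.

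In *stochastic* environments, structure in the noise removes this barrier. If observations are symmetric about a fixed loss, medians of repeated pulls give $\tilde O(\sqrt T)$ regret for every $\alpha>0$ (Zhong et al., 2021; Dorn et al., 2024; Kornilov et al., 2024).

In *adversarial* environments, each loss is observed at most once. Regret depends on the sum of the changing losses, which a median does not estimate. To our knowledge, no sublinear bound was known in this case for $\alpha\le 1$, and nothing better than the moment-based rate was known for $1<\alpha<2$. We find the optimal rates under the two usual structural assumptions: symmetry and identical distribution.

**Table 1.** Regret guarantees. All bounds in the last two rows have matching lower bounds.

| Algorithm | Noise | Adversarial regret | Stochastic regret |
|---|---|---|---|
| `HTINF` (Huang et al., 2022) | $p$-th moment, $p>1$, and a sign condition | $K^{1-1/p}T^{1/p}$ | $\sum_i\Delta_i^{-1/(p-1)}\log T$ |
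| Median methods | symmetric about a fixed loss | none | $\tilde O(\sqrt{KT})$ |
| `ScoreINF` **(ours)** | symmetric, $0<\alpha<2$ | $K^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$ | $\sum_i\Delta_i^{-2/\alpha}\log T$ |
| `CalINF` **(ours)** | i.i.d., unknown law, $0\le\alpha<2$ | $\sqrt{KT}\log^{1-\frac\alpha2}\frac{eT}K$ | $\sum_i\Delta_i^{-1}\log^{2-\alpha}(e+\frac1{\Delta_i})\log T$ |

### 1.1 Our Contributions

`HTINF` skips an observation that exceeds a threshold of order $(t\,x_{t,i})^{1/p}$, where $x_{t,i}$ is the probability of the pulled arm. We read this as a general rule: *process each observation with an estimator tuned to the sample size $n=t\,x_{t,i}$.* Theorem 4.2 turns any suitable family of such estimators into a best-of-both-worlds algorithm. We apply it in three cases.

#### 1.1.1 Symmetric noise case

The right threshold is $n^{1/(2+\alpha)}$. It improves the moment-based rate for $1<\alpha<2$ and gives sublinear regret for every $\alpha>0$. A matching lower bound shows that the guarantee of median methods cannot extend to adversarial losses (Theorem 4.3).

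#### 1.1.2 I.i.d. noise case

This is our main result (Theorem 6.1). The noise law cannot in general be identified, because the agent only sees it convolved with unknown losses. We cancel it using the empirical characteristic function of past observations. The bias then decays exponentially in the threshold, so a threshold of order $\log n$ suffices.

#### 1.1.3 Convex feedback case

For any dominated convex set of (mean loss, observation law) pairs, the minimax regret is $T$ times the Hellinger modulus of continuity at sample size $T/K$, up to absolute constants (Theorem 4.4).

### 1.2 Related Work

**Heavy-tailed losses:** The closest work is Huang et al. (2022). We take from it the action-dependent threshold and the idea of bounding bias, penalty and stability by one self-bounding quantity. Cheng et al. (2024) and Zhao et al. (2025) removed its sign condition. The latter subtract a bonus to offset the truncation bias, as we do. Unknown moment parameters are studied by Chen et al. (2025), Genalti and Metelli (2026) and, with full information, Shibukawa and Ito (2026). All these works assume a moment of order above one.

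**Noisy observations:** Resler and Mansour (2019) treat adversarial binary losses under random bit flips. Diakonikolas et al. (2023) optimize a fixed objective under additive noise without moments, using repeated queries. Dividing by an empirical characteristic function is classical in deconvolution when pure noise samples are available (Neumann, 1997). Our agent has no such samples.

**Best-of-both-worlds:** We use Follow-the-Regularized-Leader (FTRL), with the loss shift of Wei and Luo (2018) and the self-bounding argument of Zimmert and Seldin (2019).

**General feedback:** The duality between the Hellinger modulus and affine estimators is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Lemma B.1 is a version of it. Lattimore (2022) and Foster et al. (2022) characterize adversarial regret in far more general games, but not up to constant factors.

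## 2 Notations

We write $[K]=\{1,\dots,K\}$, $\triangle$ for the probability simplex in $\mathbb R^K$, $\mathbf e_i$ for its vertices, and $D_\Psi$ for the Bregman divergence of $\Psi$. Expectation given the history before round $t$ is $\mathbb E_t$, and quantities determined by that history are *predictable*. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\mathrm i$ is the imaginary unit.

We set $\kappa=1-\alpha/2$. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide constants that depend only on $\alpha$.

## 3 Problem Setting

Let $T\ge K\ge2$. Before the game, the environment fixes the law of a pair $(\ell_{t,i},Y_{t,i})$ for every round $t$ and arm $i$. Different rounds are independent. The agent pulls $i_t$ and observes only $Y_t=Y_{t,i_t}$. With $\mu_{t,i}=\mathbb E\ell_{t,i}$, the pseudo-regret is
$$\mathcal R_T=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\mu_{t,i_t}-\mu_{t,i}),$$
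and $i^*$ denotes a maximizer.

### 3.1 Noise Models

**Assumption 3.1 (Tails).** We have $Y_{t,i}=\ell_{t,i}+Z_{t,i}$ with $\mathbb Ee^{|\ell_{t,i}|}\le3$. For a known $\alpha\in[0,2)$,
$$\Pr\{|Z_{t,i}|>x\mid\ell_{t,i}\}\le x^{-\alpha}/8\qquad\text{for all }x\ge1.$$

**Assumption 3.2 (Symmetric noise).** Given $\ell_{t,i}$, the noise $Z_{t,i}$ is symmetric about $0$. Its law may depend on $t$ and $i$.

**Assumption 3.3 (I.i.d. noise).** Each $Z_{t,i}$ is independent of $\ell_{t,i}$ and has the same unknown law $\nu$.

**Remark.** Assumption 3.1 allows every loss sequence in $[-1,1]$. A larger known scale is handled by rescaling the observations. With $\alpha=0$, every law $\nu$ is covered after rescaling.

Assumption 3.1 gives $\mathbb E|\ell_{t,i}|\le\log3$, $\|\ell_{t,i}\|_2\le2$, and $\Pr\{|Z_{t,i}|>x\mid \ell_{t,i}\}\le x^{-\alpha}$ for all $x>0$. Hence, for $r\ge1$,
$$\|\min(|Y_{t,i}|,r)\|_2\le2+\Big(\int_0^r2x^{1-\alpha}dx\Big)^{1/2}\le3\kappa^{-1/2}r^{\kappa}.\tag{1}$$

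### 3.2 Stochastically Constrained Environments

An environment is *stochastically constrained* if $\mu_{t,i}-\mu_{t,i^*}\ge\Delta_i>0$ for all $t$ and all $i\ne i^*$. It is *stochastic* if its laws do not depend on $t$.

An algorithm is *consistent* if $\mathcal R_T=o(T^a)$ for every $a>0$ on all stochastic instances of the model with a unique best arm. We call a bound $\sum_{i\ne i^*}f(\Delta_i)\log T$ *optimal* if the following holds for every small $\Delta$. There is a stochastic instance with all gaps equal to $\Delta$ on which every consistent algorithm has $\liminf_T\mathcal R_T/\log T\gtrsim Kf(\Delta)$.

## 4 Static Algorithm: `ScoreINF`

### 4.1 General Scores

A *width* is a $C^1$ function $w:(0,\infty)\to(0,\infty)$ such that, for some $\gamma>0$,
$$\gamma\le-nw'(n)/w(n)\le1/2\qquad\text{for all }n>0.$$
Thus $n^\gamma w(n)$ is nonincreasing and $\sqrt n\,w(n)$ is nondecreasing. It follows that $W(n)\triangleq\int_0^nw\le2nw(n)$. The value $w(n)$ plays the role of the accuracy attainable from $n$ observations.

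**Definition 4.1 (Scores).** Predictable functions $g_{t,n}$, $0<n<t$, are *scores of width $w$ and slack $\zeta_t$* if there are predictable $c_t\in\mathbb R$ and $\zeta_t\ge0$ such that, for all $i$ and $n$,
$$|g_{t,n}|\le nw(n),\qquad\mathbb E_t\,g_{t,n}(Y_{t,i})^2\le nw(n)^2,\qquad|\mathbb E_t\,g_{t,n}(Y_{t,i})+c_t-\mu_{t,i}|\le w(n)+\zeta_t.$$

The agent needs to know neither $c_t$ nor $\zeta_t$.

> **Algorithm 1: `ScoreINF`**
>
> **Input:** number of arms $K$, width $w$, scores $g_{t,n}$.
>
> For $t=1,2,\dots$:
> 1. With $\Psi_t(x)=-\frac6\gamma\sum_iW(tx_i)$, compute $x_t=\arg\min_{x\in\triangle}\big(\sum_{s<t}\langle\hat\ell_s,x\rangle+\Psi_t(x)\big)$.
> 2. Pull $i_t\sim x_t$ and observe $Y_t$.
> 3. Evaluate $G_t=g_{t,n}(Y_t)$ at the action-dependent sample size $n=t\,x_{t,i_t}$.
> 4. Set $\hat\ell_{t,i}=\mathbb 1[i=i_t]\,G_t/x_{t,i}-w(t\,x_{t,i})$ for all $i$.

**Theorem 4.2 (Performance of `ScoreINF`).** Suppose the scores have width $w$ and slack $\zeta_t$.

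1. In every environment,
$$\mathcal R_T\le\frac{60}\gamma\,T\,w(T/K)+2\sum_{t=1}^T\mathbb E\zeta_t.$$
2. In a stochastically constrained environment, define $N_i$ by $w(N_i)=\gamma\Delta_i/60$ and let $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Then
$$\mathcal R_T\le\frac{1+\log T}2\sum_{i\ne i^*}N_i\Delta_i+\sum_{t=1}^T\mathbb E\big(4\zeta_t-\Delta_{\min}/2\big)_+.$$

### 4.2 Symmetric Noise Case

Take $w(n)=An^{-\alpha/(2+\alpha)}$, where $A=A(\alpha)$ is a large constant. Let $g_{t,n}=0$ for $n<1$. For $n\ge1$, let $g_{t,n}$ clip its argument to $[-r,r]$, where $r=n^{1/(2+\alpha)}$.

**Theorem 4.3 (Symmetric noise).** Under Assumptions 3.1 and 3.2 with $\alpha>0$, these scores guarantee:

1. $\mathcal R_T\lesssim K^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$ in every environment.
2. $\mathcal R_T\lesssim\sum_{i\ne i^*}\Delta_i^{-2/\alpha}\log T$ in stochastically constrained environments.

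Both bounds are optimal. The minimax lower bound holds for deterministic losses in $\{0,1\}$. It also holds for $\alpha=0$, where it is linear in $T$.

*Proof.* For $n<1$, Definition 4.1 holds because the means are bounded. For $n\ge1$, write $g=g_{t,n}$. We have $|g|\le r\le nw(n)$, and (1) gives the second-moment condition.

Symmetry gives $\mathbb Eg(Z)=0$. Since $g$ is monotone and 1-Lipschitz,
$$|g(\ell+Z)-g(Z)-\ell|\le|\ell|\,\mathbb 1[|\ell|+|Z|>r].$$
The bias is therefore at most $(2/r)^\alpha(\mathbb E|\ell|^{1+\alpha}+\mathbb E|\ell|)\le w(n)$. Theorem 4.2 applies with $c_t=\zeta_t=0$ and $N_i\asymp\Delta_i^{-1-2/\alpha}$. The lower bounds are in Appendix A.2. ∎

### 4.3 Extending to Convex Feedback Models

In this subsection we drop Assumption 3.1. Let $\mathcal P$ be a known convex set of pairs $(\mu,P)$, where $\mu\in[0,1]$ and the laws $P$ are dominated by one $\sigma$-finite measure. For each $(t,i)$, the environment picks the mean loss and the observation law from $\mathcal P$. Define
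$$\rho(n)=\sup\{\mu-\mu':(\mu,P),(\mu',P')\in\mathcal P,\ H^2(P,P')\le1/n\},$$
where $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Theorem 4.4 (Convex feedback).** The minimax regret lies between $\frac1{128}T\rho(T/K)$ and $150\,T\rho(T/K)$.

The proof is in Appendix B. This theorem does not cover Assumption 3.3, in which one unknown law is shared by all rounds and arms.

## 5 Regret Analysis of `ScoreINF`

We now prove Theorem 4.2. Since $w(0+)=\infty$, each $x_t$ is interior. By induction on $t$, it stays in a compact subset of the interior, so $\hat\ell_t$ is bounded for each $t$.

Within round $t$, write $x_i=x_{t,i}$ and $w_i=w(tx_i)$. Every term will be compared with
$$S_t\triangleq\sum_{i\ne i^*}x_iw_i.$$
The monotonicity properties of $w$ give
$$x_iw_i\le\sqrt{x_i}\,w_i\le w(t)\le w_j\qquad\text{for all }i,j.\tag{2}$$
In particular, $x_{i^*}w_{i^*}(1-x_{i^*})\le S_t$, and so
$$\sum_ix_iw_i(1-x_i)\le2S_t.\tag{3}$$

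With $y=\mathbf e_{i^*}$, we split the regret as
$$\mathcal R_T=\underbrace{\mathbb E\sum_t\langle x_t-y,\mu_t-\mathbb E_t\hat\ell_t\rangle}_{\text{score gap}}+\underbrace{\mathbb E\sum_t\langle x_t-y,\hat\ell_t\rangle}_{\text{FTRL error}}.$$

### 5.1 To Control the Score Gap

By Definition 4.1, $b_i\triangleq\mu_{t,i}-c_t-\mathbb E_t\hat\ell_{t,i}$ lies in $[-\zeta_t,\,2w_i+\zeta_t]$. The offset $c_t$ is common to all arms, so
$$\langle x_t-y,\mu_t-\mathbb E_t\hat\ell_t\rangle=\sum_{i\ne i^*}x_i(b_i-b_{i^*})\le2S_t+2\zeta_t(1-x_{i^*}).\tag{4}$$

### 5.2 To Control the FTRL Error

**Lemma 5.1 (FTRL decomposition).** With $\Psi_0=0$, we have $\sum_t\langle x_t-y,\hat\ell_t\rangle\le\sum_t(\mathrm A_t+\mathrm B_t)$, where
$$\mathrm A_t=(\Psi_t-\Psi_{t-1})(y)-(\Psi_t-\Psi_{t-1})(x_t),\qquad\mathrm B_t=\max_{x\in\triangle}\big[\langle\hat\ell_t,x_t-x\rangle-D_{\Psi_t}(x,x_t)\big].$$

*Proof.* Let $F_t$ be the objective in Step 1. Let $V_t=\min_{x\in\triangle}[F_t(x)+\langle\hat\ell_t,x\rangle]$, with $V_0=0$. As $x_t$ is an interior minimizer, $F_t(x)=F_t(x_t)+D_{\Psi_t}(x,x_t)$ on $\triangle$. Hence
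$$V_t=F_t(x_t)+\langle\hat\ell_t,x_t\rangle-\mathrm B_t.$$
Also $V_{t-1}\le F_t(x_t)-(\Psi_t-\Psi_{t-1})(x_t)$. Subtract, sum over $t$, and use $V_T\le\sum_t\langle\hat\ell_t,y\rangle+\Psi_T(y)$. ∎

#### 5.2.1 Bound for Part (A)

By the definition of $\Psi_t$,
$$\mathrm A_t=\frac6\gamma\int_{t-1}^t\Big(\sum_ix_iw(sx_i)-w(s)\Big)ds.$$
The term of $i^*$ is at most $w(s)$. For the other arms, $w(sx_i)\le\sqrt{t/s}\,w_i$, and $\int_{t-1}^t\sqrt{t/s}\,ds\le2$. Therefore
$$\mathrm A_t\le12S_t/\gamma.\tag{5}$$

#### 5.2.2 Bound for Part (B)

**Lemma 5.2.** $\mathbb E_t\mathrm B_t\le3S_t$.

*Proof.* Adding a constant to all coordinates of $\hat\ell_t$ does not change $\mathrm B_t$. We may thus replace $\hat\ell_{t,i}$ by
$$a_i=G_t\Big(\frac{\mathbb 1[i=i_t]}{x_i}-1\Big)-(w_i-w(t)).$$
By (2) and $|G_t|\le tx_{i_t}w_{i_t}$, the first term has modulus at most $tw_i$. Again by (2),
$$0\le w_i-w(t)\le w_i(1-\sqrt{x_i})\le w_i(1-x_i).$$
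So $|a_i|\le\theta_ix_i$, where $\theta_i\triangleq2tw_i/x_i$.

Let $\psi(u)=-\frac6\gamma W(tu)$. For $u\in(0,2x_i]$,
$$\psi''(u)\ge\frac{6t\,w(tu)}u\ge\frac{3t\,w(2tx_i)}{x_i}\ge\theta_i.$$
The concave function $u\mapsto a_i(x_i-u)-D_\psi(u,x_i)$ therefore has nonpositive derivative at $2x_i$. Its maximum over $u\ge0$ is attained in $[0,2x_i]$ and is at most $a_i^2/(2\theta_i)$. This gives
$$\mathrm B_t\le\sum_i\frac{x_i}{2tw_i}G_t^2\Big(\frac{\mathbb 1[i=i_t]}{x_i}-1\Big)^2+\frac12\sum_ix_iw_i(1-x_i).$$

Given $i_t=j$, the second moment of $G_t$ is at most $tx_jw_j^2$. The first sum thus has conditional expectation at most
$$\frac12\sum_jx_jw_j\Big[(1-x_j)^2+\sum_{i\ne j}x_i\frac{x_jw_j}{w_i}\Big]\le\sum_jx_jw_j(1-x_j),$$
where we used (2). Now apply (3). ∎

### 5.3 Combining All Parts

Since $\gamma\le1/2$, inequalities (4) and (5) and Lemma 5.2 yield
$$\mathcal R_T\le\mathbb E\sum_{t=1}^T\sum_{i\ne i^*}x_{t,i}\Big(\frac{15}\gamma w(tx_{t,i})+2\zeta_t\Big).\tag{6}$$

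**Adversarial case.** We have $x\,w(tx)\le w(t/K)(x+\sqrt{x/K})$, so $S_t\le2w(t/K)$. Moreover, $\sum_tw(t/K)\le KW(T/K)\le2Tw(T/K)$. This proves Statement 1.

**Stochastically constrained case.** Subtract $\mathcal R_T\ge\mathbb E\sum_t\sum_{i\ne i^*}\Delta_ix_{t,i}$ from twice (6):
$$\mathcal R_T\le\mathbb E\sum_t\sum_{i\ne i^*}x_{t,i}\Big[\Big(\frac{30}\gamma w(tx_{t,i})-\frac{\Delta_i}2\Big)+\Big(4\zeta_t-\frac{\Delta_i}2\Big)\Big].$$
The first parenthesis is positive only if $tx_{t,i}<N_i$. In that case it contributes at most $\frac{30}{\gamma t}N_iw(N_i)=\frac{N_i\Delta_i}{2t}$. The second parenthesis contributes at most $(4\zeta_t-\Delta_{\min}/2)_+$ per round. Summing over $t$ proves Statement 2. ∎

## 6 Adaptive Algorithm: `CalINF`

We turn to i.i.d. noise. The function $\sin(\omega y)/\omega$ is a soft version of thresholding $y$ at $1/\omega$. Adding independent noise multiplies $\mathbb Ee^{\mathrm i\omega\ell}$ by $\hat\nu(\omega)=\mathbb Ee^{\mathrm i\omega Z}$.

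We cancel this factor by dividing by the characteristic function of past observations. The division introduces a new unknown factor, which comes from past losses. As $\omega\to0$, that factor only shifts all arms by the same amount, which does not affect regret. Very small frequencies have large variance, so we reach $\omega=0$ by Richardson extrapolation.

For an integer $m$ and $j\in[m]$, define
$$\omega_j=\frac{2j-1}{24m},\qquad\lambda_j=\prod_{k\in[m]\setminus\{j\}}\frac{\omega_k^2}{\omega_k^2-\omega_j^2},\qquad v(\omega)=6\kappa^{-1/2}\omega^{\alpha/2}.$$
Let $m(n)$ be the least power of two that is at least $\log(e^4+n)$.

> **Algorithm 2: Self-Calibrating INF (`CalINF`)**
>
> **Input:** number of arms $K$, tail exponent $\alpha$.
>
> Run `ScoreINF` with $w(n)=A\log^\kappa(e^4+n)/\sqrt n$ for a large constant $A=A(\alpha)$, with $\gamma=1/4$, and with the following scores.
> 1. For $t\ge2$, let $\hat\Phi_t(\omega)$ be the projection of $\frac1{t-1}\sum_{s<t}e^{\mathrm i\omega Y_s}$ onto the disc $\{z\in\mathbb C:|z-1|\le\min(\frac12,v(\omega))\}$.
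> 2. For $n<1$, let $g_{t,n}=0$. For $1\le n<t$, take $m=m(n)$ and let
> $$g_{t,n}(y)=\sum_{j=1}^m\frac{\lambda_j}{\omega_j}\operatorname{Im}\frac{e^{\mathrm i\omega_jy}}{\hat\Phi_t(\omega_j)}.$$

The largest threshold is $1/\omega_1\asymp\log(e+t\,x_{t,i_t})$, so it is still action-dependent.

**Theorem 6.1 (Performance of `CalINF`).** Under Assumptions 3.1 and 3.3, Algorithm 2 guarantees the following.

1. In every environment,
$$\mathcal R_T\lesssim\sqrt{KT}\,\log^{1-\alpha/2}(eT/K).$$
2. In stochastically constrained environments,
$$\mathcal R_T\lesssim\sum_{i\ne i^*}\frac{\log^{2-\alpha}(e+1/\Delta_i)}{\Delta_i}\log T.$$

Both bounds are optimal, even among algorithms that are told $\nu$.

**Remark.** The matching lower bounds use the sub-exponential losses allowed by Assumption 3.1. For losses restricted to $[0,1]$ and large $T/K$, Appendix A.4 proves the lower bound
$$\sqrt{KT}\Big(\frac{\log(T/K)}{\log\log(T/K)}\Big)^{1-\alpha/2}.$$
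The exponent of the logarithm is thus exact for bounded losses too, but a $\log\log$ factor remains open there.

## 7 Analysis of `CalINF`

The function $w$ is a width with $\gamma=1/4$, because
$$-\frac{nw'(n)}{w(n)}=\frac12-\frac{\kappa n}{(e^4+n)\log(e^4+n)}\in\Big[\frac14,\frac12\Big].$$
We first record two properties of the extrapolation weights.

**Lemma 7.1.**

(a) $\sum_j|\lambda_j|/\omega_j\lesssim m$ and $\sum_j|\lambda_j|v(\omega_j)/\omega_j\lesssim m^\kappa$.

(b) Let $h$ be even and analytic near the disc $|z|\le\frac14$, with $|h|\le8$ on its boundary. Then $|h(0)-\sum_j\lambda_jh(\omega_j)|\le8^{1-m}$.

*Proof.* (a) Put $a=2j-1$. Then
$$|\lambda_j|^{-1}=\prod_{k\le m,\,k\ne j}\Big|1-\frac{a^2}{(2k-1)^2}\Big|.$$
Including the factors with $k>m$ decreases this product. By the product formula for the cosine,
$$|\lambda_j|^{-1}\ge\lim_{z\to a}\Big|\frac{\cos(\pi z/2)}{1-z^2/a^2}\Big|=\frac{\pi a}4.$$
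The two sums are therefore $\lesssim m\sum_j(2j-1)^{-2}$ and $\lesssim m^\kappa\sum_j(2j-1)^{-1-\kappa}$, respectively.

(b) By the residue theorem,
$$h(0)-\sum_j\lambda_jh(\omega_j)=\frac1{2\pi\mathrm i}\oint_{|z|=1/4}\frac{h(z)}z\prod_{j=1}^m\frac{\omega_j^2}{\omega_j^2-z^2}\,dz.$$
Since $\omega_j\le1/12$, each factor in the product has modulus at most $1/8$. ∎

**Lemma 7.2.** The functions in Algorithm 2 are scores of width $w$, with a slack satisfying $\|\zeta_t\|_4\lesssim w(t)$.

*Proof.* Set $c_1=\zeta_1=0$. For $t\ge2$, let $\varphi_{t,i}(z)=\mathbb Ee^{\mathrm iz\ell_{t,i}}$, with the same definition in round 1, and put
$$c_t=\frac1{t-1}\sum_{s<t}\mu_{s,i_s},\qquad\bar\varphi_t=\frac1{t-1}\sum_{s<t}\varphi_{s,i_s},\qquad\Phi_t=\hat\nu\,\bar\varphi_t.$$
For $n<1$, the conditions hold because $|c_t-\mu_{t,i}|\le2\log3\le w(n)$. Now let $n\ge1$.

For $0<\omega\le1/12$, inequality (1) with $r=2/\omega$ gives
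$$\|e^{\mathrm i\omega Y_{s,i}}-1\|_2\le v(\omega).\tag{7}$$
We also have $\mathbb E|e^{\mathrm i\omega Y_{s,i}}-1|\le\omega(\log3+1)+\frac28\le\frac12$. Hence $\Phi_t(\omega)$ lies in the disc of Step 1. Both $\Phi_t(\omega)$ and $\hat\Phi_t(\omega)$ have modulus at least $1/2$.

*Magnitude.* By Lemma 7.1(a), $|g_{t,n}|\lesssim m(n)\lesssim\sqrt n$. This is at most $nw(n)$ for large $A$.

*Second moment.* We have
$$\Big|\operatorname{Im}\frac{e^{\mathrm i\omega y}}{\hat\Phi_t(\omega)}\Big|=\Big|\operatorname{Im}\frac{e^{\mathrm i\omega y}-\hat\Phi_t(\omega)}{\hat\Phi_t(\omega)}\Big|\le2|e^{\mathrm i\omega y}-1|+2v(\omega).$$
By (7) and Lemma 7.1(a), $\mathbb E_tg_{t,n}(Y_{t,i})^2\lesssim m(n)^{2\kappa}$. This is at most $nw(n)^2$ for large $A$.

*Bias.* Replacing $\hat\Phi_t$ by $\Phi_t$ changes $\mathbb E_tg_{t,n}(Y_{t,i})$ by at most
$$\zeta_{t,m}\triangleq4\sum_{j=1}^m\frac{|\lambda_j|}{\omega_j}\,|\hat\Phi_t(\omega_j)-\Phi_t(\omega_j)|.$$
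After this replacement $\hat\nu$ cancels. The expectation becomes $\sum_j\lambda_jh(\omega_j)$, where
$$h(z)=\frac{Q(z)-Q(-z)}{2\mathrm iz},\qquad Q=\frac{\varphi_{t,i}}{\bar\varphi_t}.$$
Each $\varphi_{s,i}$ is analytic on $|z|<1$. On $|z|\le1/4$, it satisfies
$$|\varphi_{s,i}(z)-1|\le\mathbb Ee^{|\ell_{s,i}|/4}-1\le3^{1/4}-1<\tfrac13.$$
So $Q$ is analytic near that disc and $|Q|\le2$ on it, and Lemma 7.1(b) applies. Finally, $h(0)=Q'(0)/\mathrm i=\mu_{t,i}-c_t$. Since $8^{1-m}\le8/n\le w(n)$,
$$|\mathbb E_tg_{t,n}(Y_{t,i})+c_t-\mu_{t,i}|\le w(n)+\zeta_{t,m(n)}.$$

*Slack.* Let $\zeta_t$ be the sum of $\zeta_{t,m}$ over the powers of two $m\le m(t)$. The variables
$$d_s=e^{\mathrm i\omega Y_s}-\hat\nu(\omega)\varphi_{s,i_s}(\omega)$$
are martingale differences with $|d_s|\le2$ and $\mathbb E_s|d_s|^2\le v(\omega)^2$. We use the inequality of Burkholder (1973, Theorem 21.1):
$$\Big\|\sum_sd_s\Big\|_4\lesssim\Big\|\Big(\sum_s\mathbb E_s|d_s|^2\Big)^{1/2}\Big\|_4+\big\|\max_s|d_s|\big\|_4.$$
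Projection onto the disc cannot increase the distance to $\Phi_t(\omega)$, so
$$\|\hat\Phi_t(\omega)-\Phi_t(\omega)\|_4\lesssim v(\omega)/\sqrt t+1/t.$$
By Lemma 7.1(a), $\|\zeta_{t,m}\|_4\lesssim m^\kappa/\sqrt t+m/t$. Summing the geometric series in $m$ gives $\|\zeta_t\|_4\lesssim w(t)$. ∎

*Proof of Theorem 6.1.* We have $\sum_t\mathbb E\zeta_t\lesssim W(T)\le2Tw(T/K)$. Statement 1 now follows from Theorem 4.2.

For Statement 2, solving $w(N_i)=\Delta_i/240$ gives
$$N_i\lesssim\Delta_i^{-2}\log^{2-\alpha}(e+1/\Delta_i).$$
Let $\Delta=\Delta_{\min}$ and $N=\max_iN_i$. Note that $(4\zeta_t-\Delta/2)_+\lesssim\min(\zeta_t,\zeta_t^4/\Delta^3)$.

The rounds $t\le N$ thus contribute $O(W(N))=O(N\Delta)$ to the slack term. For $t>N$ we have $w(t)^4\le w(N)^4N/t$, so those rounds contribute $O(N\Delta\log T)$. The slack term is therefore of no larger order than the main term. The lower bounds are in Appendix A.3. ∎

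## 8 Conclusion

Symmetry and identical distribution have very different value against adversarial losses. Under symmetric noise, the tail exponent remains in the power of $T$. Under i.i.d. noise, it affects only the power of $\log T$, even when the noise law is unknown. In both cases, the optimal algorithm tunes each observation to the sample size $t\,x_{t,i}$.

Our algorithms use a known bound on the noise scale. Removing this requirement and closing the $\log\log$ gap for bounded losses are natural next questions.

# Supplementary Materials

## A Formal Proofs of the Lower Bounds

### A.1 Reduction to Two Arm Laws

Call two laws of $(\ell,Y)$ a *$(\Delta,d)$-pair* if:

- the model allows each arm to follow either law or their equal mixture;
- their mean losses satisfy $\mu_0-\mu_1=\Delta>0$;
- their observation laws satisfy $\mathrm{KL}(P_0\|P_1)\le d$.

Below, we bound KL by the $\chi^2$-divergence.

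**Lemma A.1.** Suppose a $(\Delta,d)$-pair exists.

(a) If $d\le K/(16T)$, the minimax regret is at least $T\Delta/4$.

(b) On some stochastic instance with all gaps equal to $\Delta/2$, every consistent algorithm has $\liminf_T\mathcal R_T/\log T\ge(K-1)\Delta/(2d)$.

*Proof.* Both arguments are standard. Let $n_j$ count the pulls of arm $j$.

(a) In instance $0$, all arms follow law $0$. Instance $j$ switches arm $j$ to law $1$. The chain rule and Pinsker's inequality give
$$\mathbb E^{(j)}n_j\le\mathbb E^{(0)}n_j+T\sqrt{d\,\mathbb E^{(0)}n_j/2}.$$
The average over $j$ is at most $T/K+T\sqrt{dT/(2K)}\le3T/4$. Some instance therefore has regret at least $T\Delta/4$.

(b) We follow Lai and Robbins (1985). Give arm 1 the equal mixture and all other arms law $0$. Switching an arm $j\ne1$ to law $1$ makes it the unique best arm. By consistency, the event $\{n_j>T/2\}$ has probability $o(1)$ before the switch and at least $1-T^{-1+o(1)}$ after it. Data processing then gives $d\,\mathbb En_j\ge(1-o(1))\log T$. Sum over $j$. ∎

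### A.2 Symmetric Noise

Fix $r\ge1$, and set $\varepsilon=(2r)^{-\alpha}/16$ and $\Delta=\varepsilon/16$.

Under law $0$, the loss is a fair bit. The noise is independent of it, equals $0$ with probability $1-\varepsilon$, and is otherwise uniform on $[-2r,2r]$. For each value of $\ell$, the continuous part of the joint law of $(\ell,Z)$ has density $\varepsilon/(8r)=2\Delta/r$.

To obtain law $1$, add the even bump
$$b(z)=\frac\Delta r\Big(1-\frac{|z|}r\Big)_+$$
to this density when $\ell=0$, and subtract it when $\ell=1$. The bump has mass $\Delta$, so the mean loss drops by $\Delta$.

Under both laws, the noise is conditionally symmetric and bounded by $2r$. It is nonzero with conditional probability at most $2\varepsilon=(2r)^{-\alpha}/8$. Hence Assumptions 3.1 and 3.2 hold for both laws and for their mixture.

The two observation laws have the same atoms. Their densities differ by $b(y)-b(y-1)$, which has modulus at most $\Delta/r^2$ and vanishes outside $[-r,r+1]$. On that interval, the density of $P_1$ is at least $2\Delta/r$. Thus
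$$\chi^2(P_0\|P_1)\le3r\cdot\frac{\Delta^2}{r^4}\cdot\frac r{2\Delta}=\frac{3\Delta}{2r^2}\triangleq d.$$

With $r=(T/K)^{1/(2+\alpha)}$, Lemma A.1(a) gives regret $\gtrsim K^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$, including when $\alpha=0$. Conditioning on all the losses shows that some deterministic $\{0,1\}$ sequence with symmetric noise forces the same regret.

For $\alpha>0$, we have $\Delta/d\asymp r^2\asymp\Delta^{-2/\alpha}$. Lemma A.1(b) completes the proof of Theorem 4.3. ∎

### A.3 I.I.D. Noise

For $m\ge1$, let $\varepsilon=m^{-\alpha}/32$. Let $J$ equal $0$ with probability $1-\varepsilon$, and equal $j\ge1$ with probability $\varepsilon2^{-j}$. Then, for $x>0$,
$$\Pr\{mJ>x\}=\varepsilon2^{-\lfloor x/m\rfloor}\le\varepsilon\min\{1,(2m/x)^2\}\le\varepsilon(2m/x)^\alpha.\tag{8}$$
So the law $\nu$ of $Z=mJ$ satisfies Assumption 3.1. Its shift $\nu^+$ by $m$ satisfies $\nu^+\le(2/\varepsilon)\nu$.

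Given $\Delta\le1/e$, take $m=\log(1/\Delta)$. Under law $1$, the loss is $0$. Under law $0$, it is $m$ with probability $\Delta/m$ and is $0$ otherwise, so $\mathbb Ee^{|\ell|}\le2$. Then
$$\chi^2(P_0\|P_1)=\frac{\Delta^2}{m^2}\chi^2(\nu^+\|\nu)\le\frac{2\Delta^2}{\varepsilon m^2}=\frac{64\Delta^2}{\log^{2-\alpha}(1/\Delta)}.$$

Lemma A.1(b) gives the gap-dependent lower bound. For the minimax bound, take $\Delta=c\sqrt{K/T}\log^\kappa(eT/K)$ with a small constant $c$. Then $\log(1/\Delta)\ge\frac14\log(eT/K)$, and Lemma A.1(a) applies. All compared instances share the same $\nu$, so revealing it does not help. This completes the proof of Theorem 6.1. ∎

### A.4 I.I.D. Noise with Bounded Losses

We smooth the noise so that a signed combination of losses in $[0,1]$ imitates the rare loss $m$.

**The noise.** Let $U$ have density
$$q(x)\propto\operatorname{sinc}^4(x)+\operatorname{sinc}^4(x+\pi/2),\qquad\operatorname{sinc}z=\frac{\sin z}z.$$
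On the real line, $q(x)\asymp(1+|x|)^{-4}$. The function $q$ is entire, with $|q(z)|\lesssim e^{4|\operatorname{Im}z|}(1+|z|)^{-4}$.

For an integer $m\ge2$, let $f$ be the density of $Z=U+mJ$, where $J$ is as in Appendix A.3 and independent of $U$. For real $x$ and complex $z$,
$$|f(x+z)|\lesssim e^{5|z|}f(x),\qquad f(x-m)\le(2/\varepsilon)f(x).\tag{9}$$

**The losses.** Let $k=500m$ and $u_j=j/k$ for $0\le j<k$. Let $a_j$ be the value at $m$ of the $j$-th Lagrange basis polynomial for these nodes. Then
$$\sum_ja_j=1,\qquad\sum_ja_ju_j=m,\qquad|a_j|\le(mk)^k.$$
The interpolation remainder formula, Cauchy's estimate on circles of radius $k$, and (9) give
$$\Big|f(x-m)-\sum_ja_jf(x-u_j)\Big|\le m^k\sup_{\xi\in[0,m]}\frac{|f^{(k)}(x-\xi)|}{k!}\lesssim\Big(\frac mk\Big)^ke^{5(k+m)}f(x)\le f(x).\tag{10}$$

Under law $1$, the loss is uniform on the nodes. Under law $0$, node $u_j$ has probability
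$$\frac1k+\frac\Delta m\big(a_j-\mathbb 1[j=0]\big).$$
These are valid probabilities when $\Delta\le(mk)^{-k}/k$. For small $\Delta$, we may therefore take $m\asymp\log(1/\Delta)/\log\log(1/\Delta)$. The mean losses differ by $\Delta$.

**The divergence.** By (9), the density of $P_1$ is $\gtrsim f$. Combining this with (9) and (10),
$$\chi^2(P_0\|P_1)\lesssim\frac{\Delta^2}{m^2}\Big(1+\int\frac{f(x-m)^2}{f(x)}dx\Big)\lesssim\frac{\Delta^2}{m^{2-\alpha}}.$$

Finally, multiply both loss and noise by a small absolute constant $c_0\le1/4$. By Chebyshev's inequality and (8), for $x\ge1$,
$$\Pr\{c_0|Z|>x\}\le\frac{4c_0^2\,\mathbb EU^2}{x^2}+\varepsilon\Big(\frac{4c_0m}x\Big)^\alpha\le\frac{x^{-\alpha}}8.$$
The divergence is unchanged and the gap becomes $c_0\Delta$. Lemma A.1(a), with $\Delta$ a small multiple of $\sqrt{K/T}\,\big(\log(T/K)/\log\log(T/K)\big)^\kappa$, proves the remark after Theorem 6.1. ∎

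## B Formal Analysis of Convex Feedback Models

**Lemma B.1 (Duality).** Let $n>0$ and $\rho=\rho(n)>0$. There are a bounded measurable $g$ and a constant $c$ such that every $(\mu,P)\in\mathcal P$ satisfies
$$|\mathbb E_Pg+c-\mu|\le\rho,\qquad\mathbb E_Pg^2\le\tfrac32n\rho^2.$$

*Proof.* For $\|g\|_\infty\le n\rho$ and three elements $(\mu,P),(\mu',P'),(\mu'',P'')$ of $\mathcal P$, define
$$\Lambda=(\mu-\mathbb E_Pg)-(\mu'-\mathbb E_{P'}g)+\frac{\mathbb E_{P''}g^2}{n\rho}.$$
This is affine in the triple. It is convex and weak-$*$ lower semicontinuous in $g$, and the $L^\infty$ ball is weak-$*$ compact. By the minimax theorem of Fan (1953), $\min_g\sup\Lambda=\sup\min_g\Lambda$.

Fix a triple. Let $M=(P+P'+P'')/3$, $u=d(P-P')/dM$ and $b=\mathbb E_Mu^2$. Since $|u|\le3$, the choice $g=n\rho u/6$ is feasible. As $P''\le3M$, it gives
$$\Lambda\le\mu-\mu'-n\rho b/12.$$

For $0<s\le1/3$, the mixtures $M\pm s(P-P')$ belong to the model. Their means differ by $2s(\mu-\mu')$, and their squared Hellinger distance is at most $2s^2b$. Taking $s=\min\{1/3,(2nb)^{-1/2}\}$ shows that
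$$\mu-\mu'\le\rho\max\{3/2,\sqrt{nb/2}\}.$$
Since $\sqrt{a/2}-a/12\le3/2$ for all $a\ge0$, we obtain $\Lambda\le3\rho/2$.

Hence a single $g$ achieves $\Lambda\le3\rho/2$ for all triples. Taking the first two elements equal gives the second-moment bound. Dropping the last term shows that $\mu-\mathbb E_Pg$ ranges within an interval of length $3\rho/2$. Let $c$ be its midpoint. ∎

*Proof of Theorem 4.4.* Write $\rho=\rho(T/K)$. If $\rho=0$, convexity forces all means in $\mathcal P$ to be equal, and the regret is zero. Assume $\rho>0$.

*Upper bound.* Take $g$ and $c$ from Lemma B.1 at sample size $T/K$. Put $V=\frac32(T/K)\rho^2$ and $w(n)=\sqrt{V/n}$. Apply action-dependent skipping to $g$:
$$g_{t,n}=g\cdot\mathbb 1[|g|\le nw(n)].$$
Skipping changes the mean by at most $V/(nw(n))=w(n)$. These are therefore scores of width $w$, with $\gamma=1/2$, $c_t=c$ and $\zeta_t=\rho$. Theorem 4.2 gives
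$$\mathcal R_T\le\big(120\sqrt{3/2}+2\big)T\rho\le150\,T\rho.$$

*Lower bound.* Choose two elements of $\mathcal P$ with $\mu-\mu'\ge\rho/2$ and $H^2(P,P')\le K/T$. With $s=1/16$, let
$$P_0=\tfrac{1+s}2P+\tfrac{1-s}2P',\qquad P_1=\tfrac{1-s}2P+\tfrac{1+s}2P'.$$
Their mean losses differ by at least $\rho/32$. Moreover,
$$\chi^2(P_0\|P_1)\le4s^2\int\frac{(dP-dP')^2}{dP+dP'}\le8s^2H^2(P,P')\le\frac K{32T}.$$
Lemma A.1(a) gives regret at least $T\rho/128$. ∎
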